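# Nonlocal Regularization with Weight Updating for Fourier Compressive Sensing: A Sharp Entropy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that nonlocal TV regularization, with a suitable rule for updating the weights, recovers a texture of unknown law from a random fraction $p$ of its noiseless Fourier coefficients, in the limit of large images, whenever $p>1-e^{-2H}$. Here a texture is a finite-valued, weakly mixing stationary field with a spectral density, and $H$ is its entropy per pixel. In the worst case over textures, the threshold is sharp for patch-based iterations whose length does not grow with the image. Both results are proved for variable sampling densities.

## 1 Introduction

Compressive sensing with Fourier measurements is the problem of finding an image $x$ from

$$f=Ax,\qquad A=R\mathcal F,$$

where $\mathcal F$ is the Fourier transform and $R$ keeps the frequency $\omega$ with probability $p(\omega)$. The classical theory [5] assumes that $x$ is sparse in a known basis. For a texture, such a basis is rarely available.

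Nonlocal methods [3, 9] use instead a weight function that links pixels with similar patches. As $x$ is unknown, the weights must be learned during the reconstruction. Zhang, Burger, Bresson and Osher [26] alternated gradient steps, weight updates and nonlocal TV denoising, and restored textures from 30% of the Fourier coefficients without any dictionary. Their analysis concerns fixed weights, and they asked for a theory of weight updating. Later results give convergence to stationary points of joint energies [18, 23], or stability of the iterates [1]. They do not say when the true image is found, or from how many samples.

Recovery without a known prior has mostly been studied for Gaussian matrices. Jalali and Poor [15] proved guarantees for a decoder defined by a combinatorial search. Ma, Zhu and Baron [20] proposed a practical message passing method, supported by experiments, and [2] describes message passing with non-separable denoisers. For sparse i.i.d. signals of known law, Reeves, Xu and Zadik [24] showed that the message passing threshold is asymptotically $2H$ at high signal-to-noise ratio. For Fourier sampling, Millard *et al.* [22] observed numerically that aliasing can be made to behave like colored Gaussian noise.

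In this paper, we show that weight updating is governed by the number

$$C(p)=\frac12\int\log\frac1{1-p(\omega)}\,d\omega .$$

We consider noiseless data, continuous densities $0<p<1$, and large images whose patch statistics approach those of a texture, in the sense of the abstract.

- If $H<C(p)$, a nonlocal TV iteration started from zero reaches any prescribed accuracy in a number of steps independent of the image size (Theorem 1). It uses no model of the texture. If the gray levels are known, additional rounding steps recover every pixel, with probability as close to one as desired (Theorem 2).
- If $H>C(p)$, there is a texture of entropy less than $H$ on which no patch-based iteration of bounded length does appreciably better than setting the missing coefficients to zero (Theorem 3). This holds even for iterations that know the law of the texture and reuse all samples at every step.

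For uniform sampling the condition reads $p>1-e^{-2H}$. Thus 30% of the coefficients suffice below $0.257$ bits per pixel, and any $p>3/4$ suffices for every binary texture. To our knowledge, these are the first global recovery guarantees from Fourier samples for nonlocal regularization with learned weights.

Our iteration differs from that of [26]. Each step uses a fresh batch of samples, patches are compared over the whole image, and the weights accumulate in place of the Bregman variable. Fresh batches appear in the golfing scheme [12]. Accumulating Gaussian observations over batches is the principle of mini-batch message passing [21], for Gaussian matrices and i.i.d. priors. Learning a denoiser from an independent noisy copy is the idea of [17].

Section 2 reviews textures and estimation, and Section 3 defines the two algorithms. Recovery is proved in Section 4 and optimality in Section 5.

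## 2 Textures and Estimation

### 2.1 Images and Textures

An image is a real function on $(\mathbb Z/n\mathbb Z)^d$. With $N=n^d$, we set

$$\|u\|^2=\frac1N\sum_i u(i)^2,\qquad \hat u(\omega)=\frac1N\sum_i u(i)e^{-\mathrm i\omega\cdot i}.$$

Frequencies are points of the torus $\mathbb T^d$, which has total measure one. Logarithms are natural.

A *density* is a continuous even function $p:\mathbb T^d\to(0,1)$. A random set $\Omega$ has density $p$ if it contains $0$, and contains every other pair $\{\omega,-\omega\}$ independently with probability $p(\omega)$. The data are $\hat x|_\Omega$, with $\Omega$ independent of $x$.

A sequence of images $y_n$, possibly random and vector-valued, *converges* to a stationary field $Y$ on $\mathbb Z^d$ if

$$\frac1N\sum_i g\big(y_n|_{i+\Lambda}\big)\to \mathbb E\,g(Y|_\Lambda)\quad\text{in probability}$$

for every finite $\Lambda$ and bounded continuous $g$.

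The spectral measure of a field always refers to its covariance. A field is *weakly mixing* if every square-integrable function of it has an atomless spectral measure. A Gaussian field with atomless spectral measure is weakly mixing, and independent weakly mixing fields are jointly weakly mixing [10].

A *texture* is a nonconstant, weakly mixing stationary field $X$ that takes values in a finite set $\mathcal A$ and has a spectral density $m_0$. For example, any nonconstant finite-valued mixing field with summable covariances is a texture. Some condition against periodicity is necessary, since a checkerboard and its negative differ in a single Fourier coefficient.

### 2.2 Entropy and Mean Square Error

Let $\mathcal G$ be generated by fields jointly stationary with $X$. We write

$$H(X|\mathcal G)=\lim|\Lambda|^{-1}H(X|_\Lambda\mid\mathcal G)$$

along cubes, and $H(X)$ when $\mathcal G$ is trivial. Let $m_{\mathcal G}$ be the spectral density of $X-\mathbb E[X|\mathcal G]$. This field is uncorrelated with every $\mathcal G$-measurable variable. So, for each jointly stationary $\mathcal G$-measurable field $U$,

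$$\text{spectral measure of }(X-U)\ \ge\ m_{\mathcal G}\,d\omega. \tag{1}$$

The case $U=0$ shows that the density $m_{\mathcal G}$ exists and is at most $m_0$. Also, $m_{\mathcal G}$ decreases as $\mathcal G$ grows.

We use two classical results.

**Proposition 1** ([13]). *Let $\xi$ be a square-integrable random vector and $W$ an independent standard Gaussian vector. Then*

$$\frac d{dt}I(\xi;\sqrt t\,\xi+W)=\frac12\,\mathbb E\big|\xi-\mathbb E[\xi\mid\sqrt t\,\xi+W]\big|^2,$$

*and the right side is nonincreasing in $t$.*

**Proposition 2** ([14]). *For a centered stationary field with spectral density $m$, the infimum of the mean square error of linear prediction of its value at $0$ from finitely many lexicographically earlier values is $\exp\int\log m$.*

## 3 Nonlocal Regularization with Weight Updating

### 3.1 Operator Splitting with Accumulated Weights

The nonlocal TV functional [9] with weight $w$ is

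$$J_w(u)=\frac1N\sum_i\Big(\frac1N\sum_j w(i,j)\,(u(i)-u(j))^2\Big)^{1/2}.$$

Fix a number of steps $K\ge3$, a patch $B=\{-r,\dots,r\}^d$ and a filtering parameter $h>0$. Put

$$\lambda=\log\frac1{1-p},\qquad q=1-e^{-\lambda/K},\qquad \sigma^2=\frac{1-q}{q}\le\frac K\lambda. \tag{2}$$

For each nonzero pair $\{\omega,-\omega\}\subset\Omega$, draw $K$ independent Bernoulli$(q(\omega))$ variables, conditioned not to be all zero. Put the pair in $\Omega_k$ if the $k$-th variable is one, and put $0$ in every $\Omega_k$. Since $(1-q)^K=1-p$, the sets $\Omega_1,\dots,\Omega_K$ are independent and have density $q$.

Let $D_k$ be the Fourier multiplier equal to $\mathbf 1_{\Omega_k}/q$ at $\omega\ne0$ and to $1$ at $\omega=0$. The image $D_kx$ is known from the data.

**Algorithm I (Nonlocal TV with Accumulated Weights).** Start from $u^0=0$ and $w^0\equiv1$. For $k=1,\dots,K$, with $\mu_k=h^{-((k-1)|B|+1)/2}$, compute

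$$\begin{cases}
v^k=u^{k-1}+D_k(x-u^{k-1}),\\[2pt]
u^k=\arg\min_{0\le u\le1}\Big(\mu_kJ_{w^{k-1}}(u)+\frac12\|u-v^k\|^2\Big),\\[2pt]
w^k(i,j)=w^{k-1}(i,j)\exp\Big(-\frac1{2h^2}\sum_{l\in B}\big(v^k(i+l)-v^k(j+l)\big)^2\Big).
\end{cases} \tag{3}$$

The weights used to denoise $v^k$ do not depend on $\Omega_k$.

### 3.2 Rounding

Suppose that $\mathcal A\subset[0,1]$ is known, and let $Q$ round each pixel to a nearest element of $\mathcal A$. Fix a constant $0<\lambda'<\min\lambda$. As above, split $\Omega$ into independent sets: one of density $1-e^{-(\lambda-\lambda')}$, and sets $\Omega_j'$ of densities $q_j=1-\exp(-2^{-j}\lambda')$ for $j\ge1$. Define $D_j'$ from $\Omega_j'$ and $q_j$ as before.

**Algorithm II (Exact Reconstruction).** Run Algorithm I on the first set and put $a^0=Q(u^K)$. For $j=1,\dots,\lceil\log N\rceil$, compute

$$a^j=Q\big(a^{j-1}+D_j'(x-a^{j-1})\big).$$

## 4 Convergence Analysis

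We show that each batch supplies an observation of $X$ in independent Gaussian noise, and that nonlocal TV learns the conditional mean given the earlier observations. Unless the error spectrum drops, each observation removes about $C(p)/K$ of conditional entropy. Since only $H(X)$ is available, the error spectrum must drop.

### 4.1 The Nonlocal TV Step

Let $(Y,V)\in\mathbb R^D\times\mathbb R$ be random, with $\mathbb EV^2<\infty$, and put $w(y,y')=e^{-|y-y'|^2/2h^2}$. For a $[0,1]$-valued variable $U$ on the same space, define

$$\mathcal J(U)=\mathbb E\Big[\big(\mathbb E'[w(Y,Y')(U-U')^2]\big)^{1/2}\Big],$$

where primes refer to an independent copy. Let $\operatorname{Prox}(Y,V)$ be the unique minimizer of $\mu\mathcal J(U)+\frac12\mathbb E(U-V)^2$. By Jensen's inequality, conditioning $U$ on $(Y,V)$ increases neither term, so the minimizer is a function of $(Y,V)$.

The second line of (3) is this problem on the grid with uniform measure. There $Y$ lists the patches of $v^1,\dots,v^{k-1}$, and $D=(k-1)|B|$.

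**Lemma 1.** *Fix $h$ and $\mu$. Let $(y_n,v_n)$ be components of a convergent sequence of images, with limit $(Y,V)$ and with $\|v_n\|$ bounded. Then the grid minimizers converge, jointly with that sequence, to the field $\operatorname{Prox}(Y(i),V(i))$.*

*Proof.* Partition $\mathbb R^{D+1}$ into finitely many cells whose boundaries are null for the limit law. Let one cell have probability at most $\delta$, and the others diameter at most $\delta$. Replace $(Y,V)$ by $(\tilde Y,\tilde V)$, equal to zero on the first cell and to a fixed representative on each other cell.

Uniformly in $U$, this changes $\mathcal J(U)$ by at most $(\mathbb E\mathbb E'(\sqrt w-\sqrt{\tilde w})^2)^{1/2}$, and $\mathbb E\,UV$ by at most $\mathbb E|V-\tilde V|$. Both are $O(\sqrt\delta)$ for the limit law, and also for the grid with probability tending to one. By strong convexity, the minimizers move by $O(\delta^{1/4})$ in $L^2$.

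The quantized minimizer is constant on cells. By compactness and uniqueness, its values on cells of positive limit probability converge when the cell probabilities do. So the claim holds for the quantized problem, and we let $\delta\to0$. □

**Lemma 2.** *Let $(\xi,\chi)\in\mathbb R^D\times[0,1]$ take finitely many values. For $h\ge0$, let $Y_h=\xi+G_h$ and $V_h=\chi+G_h'$. Here $G_h,G_h'$ are centered Gaussian, independent of each other and of $(\xi,\chi)$. Assume that their covariances are continuous at $h=0$, and that $G_0$ is nondegenerate. Put $g_h(y)=\mathbb E[\chi|Y_h=y]$ and $\mu=h^{-(D+1)/2}$. Then*

$$\mathbb E\big(\operatorname{Prox}(Y_h,V_h)-g_0(Y_h)\big)^2\to0\qquad(h\to0).$$

*Proof.* By Bayes' formula, for small $h$ the $g_h$ are uniformly Lipschitz, and they converge locally uniformly to $g_0$. The densities of $Y_h$ are uniformly bounded, and uniformly positive on compact sets.

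Drop the index $h$, and write $g=g_h(Y)=\mathbb E[V|Y]$ and $U=\operatorname{Prox}(Y,V)$. The Lipschitz bound gives $\mathcal J(g)=O(h^{1+D/2})$. Comparing the energies of $U$ and $g$, we get

$$\mu\mathcal J(U)+\tfrac12\mathbb E(U-g)^2\le O(h^{1/2})+\mathbb E(V-g)(U-g). \tag{4}$$

In particular $\mathcal J(U)=O(h^{(D+1)/2})$. Let $\rho(y)=\mathbb E'w(y,Y')$ and $\bar U(y)=\mathbb E'[w(y,Y')U']/\rho(y)$. Jensen's inequality gives

$$\mathbb E\Big[\sqrt{h^{-D}\rho(Y)}\,|U-\bar U(Y)|\Big]\le h^{-D/2}\mathcal J(U)=O(h^{1/2}).$$

The function $h^{-D}\rho$ is uniformly positive on compact sets. Hence $U-\bar U(Y)\to0$ in probability, and so in $L^2$.

Since $V-g$ is orthogonal to functions of $Y$, the last term of (4) equals $\mathbb E(V-g)(U-\bar U(Y))$. It tends to zero, and so does $\mathbb E(U-g)^2$. □

### 4.2 The Gradient Step

**Lemma 3.** *Let $(y_n,e_n)$ be independent of $\Omega_k$ and converge to $(Y,E)$. Assume that $|e_n|\le1$ and that the spectral measure $\nu$ of $E$ is atomless. Then $(y_n,(D_k-I)e_n)$ converges to $(Y,Z)$, where $Z$ is a centered Gaussian field, independent of $Y$, with spectral measure $\sigma^2\nu$.*

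*Proof.* The empirical covariances of $e_n$ converge. Hence $\sum_{\omega\ne0}|\hat e_n(\omega)|^2\delta_\omega\to\nu$ weakly in probability. As $\nu$ has no atoms, $\kappa=\max_{\omega\neq0}|\hat e_n(\omega)|\to0$ in probability.

Condition on $(y_n,e_n)$ and write $z=(D_k-I)e_n$. For a finitely supported real sequence $t$, put

$$\zeta(i)=\sum_l t_l\,z(i+l),\qquad t(\omega)=\sum_l t_le^{\mathrm i\omega\cdot l},\qquad b=t\,\hat e_n.$$

Then

$$\mathbb E\,\zeta(i)\zeta(j)=\sum_{\omega\ne0}\sigma^2|b|^2e^{\mathrm i\omega\cdot(i-j)}+\sum_{\omega\ne0}\sigma^2b^2e^{\mathrm i\omega\cdot(i+j)}+O(\kappa^2).$$

The error comes from the at most $2^d$ frequencies with $\omega=-\omega$. By Parseval's identity, both sums have mean square $O(\kappa^2)$ over the pairs $(i,j)$. On the diagonal $i=j$, the second sum still has mean square $O(\kappa^2)$. The first is there a constant $\tau_n$, which tends to $\int\sigma^2|t|^2d\nu$.

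Each of $\zeta(i)$ and $\zeta(i)-\zeta(j)$ is a sum of independent centered terms of size $O(\kappa)$, with bounded total variance. Its characteristic function at $1$ is therefore $e^{-\mathrm{Var}/2}+O(\kappa)$. Expanding the square, we find for bounded numbers $g_i$ determined by $y_n$ that

$$\mathbb E\Big|\frac1N\sum_i g_i\big(e^{\mathrm i\zeta(i)}-e^{-\tau_n/2}\big)\Big|^2=O(\kappa).$$

Take for $g_i$ a complex exponential of the patch of $y_n$ at $i$. The joint empirical characteristic functions then converge to the required limit. □

### 4.3 Two Entropy Estimates

For a cube $\Lambda$, let $T(s)$ be the Toeplitz matrix on $\Lambda$ with symbol $s$.

**Lemma 4.** *Let $Z$ be a centered stationary Gaussian field with spectral density $s$, independent of $(X,\mathcal G)$. Let $\mathcal G'$ be generated by $\mathcal G$ and $X+Z$. Then*

$$H(X|\mathcal G)-H(X|\mathcal G')\ge\frac12\int_{s>0}\frac{m_{\mathcal G'}}s.$$

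*Proof.* We may assume that $s$ is not almost everywhere zero, so that $T(s)$ is positive definite. Fix $b>0$ and put $m=\min(m_{\mathcal G'},b)$. The error covariance of $X|_\Lambda$ given $\mathcal G$ and $(X+Z)|_\Lambda$ is at least $T(m)$. Apply Proposition 1 to $T(s)^{-1/2}X|_\Lambda$, conditionally on $\mathcal G$, and integrate over $0\le t\le1$:

$$H(X|_\Lambda\mid\mathcal G)-H(X|_\Lambda\mid\mathcal G')\ge I\big(X|_\Lambda;(X+Z)|_\Lambda\mid\mathcal G\big)\ge\tfrac12\operatorname{tr}\big(T(s)^{-1}T(m)\big).$$

For a real even trigonometric polynomial $g$, we have $T(s)^{-1}\succeq2T(g)-T(g)T(s)T(g)$. Moreover,

$$|\Lambda|^{-1}\operatorname{tr}\Big(\big(2T(g)-T(g)T(s)T(g)\big)T(m)\Big)\to\int(2g-g^2s)\,m .$$

For polynomial $s$, this holds because only a boundary layer of $\Lambda$ contributes an error. It extends to $s\in L^1$, since $T(s)$ has trace norm at most $|\Lambda|\int|s|$.

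Let $g$ tend boundedly and almost everywhere to $\min(1/s,b)$. The limit of the integral is at least $\int m\min(1/s,b)$. Finally let $b\to\infty$. □

**Lemma 5.** *If $0<\delta\le1$ and $\exp\int\log m_{\mathcal G}\le\delta$, then $H(X|\mathcal G)\le c_{\mathcal A}\,\delta\log(e/\delta)$, where $c_{\mathcal A}$ depends only on $\mathcal A$.*

*Proof.* Apply Proposition 2 to $X-\mathbb E[X|\mathcal G]$. It gives a finite set $P$ in the lexicographic past such that $X(0)$ can be estimated from $\mathcal G$ and $X|_P$ with mean square error at most $2\delta$.

Let $\Delta$ be the smallest gap in $\mathcal A$. The rounded estimate is wrong with probability at most $8\delta/\Delta^2$. The chain rule gives $H(X|\mathcal G)\le H(X(0)\mid X|_P,\mathcal G)$, and Fano's inequality [7] concludes. □

### 4.4 Recovery

**Theorem 1.** *Let $x_n$ be $[0,1]$-valued images converging to a texture $X$ with $H(X)<C(p)$. In Algorithm I, $\|u^K-x_n\|^2$ converges in probability to a number $\mathcal E(K,r,h)$. For every $b>0$,*

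$$\lim_{r\to\infty}\lim_{h\to0}\mathcal E(K,r,h)\le c_1bK^2e^{-cK}+\int_{m_0>b}m_0,\qquad c=\frac{C(p)-H(X)}{\max\lambda},$$

*where $c_1$ depends only on $\mathcal A$ and $p$. In particular, the left side tends to zero as $K\to\infty$, exponentially fast if $m_0$ is bounded.*

*Proof.* **Step 1: $n\to\infty$.** We have $v^k=x_n+(D_k-I)(x_n-u^{k-1})$. Apply Lemmas 3 and 1 alternately. The iterates converge jointly to the fields $U^0=0$ and

$$V^k=X+Z^k,\qquad U^k(i)=\operatorname{Prox}\big((V^1,\dots,V^{k-1})|_{i+B},\,V^k(i)\big). \tag{5}$$

Here $Z^k$ is centered Gaussian and independent of $(X,Z^1,\dots,Z^{k-1})$. Its spectral measure is $\sigma^2\nu_{k-1}$, where $\nu_k$ denotes the spectral measure of $X-U^k$.

The hypothesis of Lemma 3 holds inductively. If $\nu_0,\dots,\nu_{k-1}$ are atomless, then $(X,Z^1,\dots,Z^k)$ is weakly mixing, so $\nu_k$ is atomless. Thus $\mathcal E=\mathbb E(X(0)-U^K(0))^2$.

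**Step 2: $h\to0$.** Define the recursion at $h=0$ by replacing the second formula in (5) with

$$U^k(i)=\mathbb E\big[X(i)\mid(V^1,\dots,V^{k-1})|_{i+B}\big].$$

We claim that in this recursion each $Z^k$ is nondegenerate on every finite set. A nonzero trigonometric polynomial vanishes only on a null set. Hence no nontrivial finite sum $\sum a_iX(i)$ is constant, which proves the claim for $Z^1$.

Suppose the claim holds up to $k$, and that $\sum a_i(X-U^k)(i)$ is constant. Then $\sum a_iX(i)$ is a function of finitely many values of $V^1,\dots,V^{k-1}$. The conditional laws of these values given $X$ are mutually equivalent. So $\sum a_iX(i)$ is constant, and $a=0$. Since $\sigma^2>0$, the claim holds for $Z^{k+1}$.

It follows by induction that the fields (5) converge in law to those at $h=0$. Indeed, convergence up to index $k-1$ gives weak convergence of $\nu_{k-1}$, and hence convergence of the covariance of $Z^k$. Lemma 2 then gives convergence of $U^k$.

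**Step 3: $r\to\infty$.** Define an ideal recursion, with $m_{-1}=m_0$ and $\mathcal G_0$ trivial. Let $\tilde V^k$ be $X$ plus an independent centered Gaussian field of spectral density $\sigma^2m_{k-2}$. Let $\mathcal G_k$ be generated by $\tilde V^1,\dots,\tilde V^k$, and put $m_k=m_{\mathcal G_k}$.

We claim that at $h=0$ we have $\nu_k\ge m_{k-1}d\omega$, and that the mass of the difference tends to zero as $r\to\infty$. For $k=0$ there is equality.

Assume the claim below $k$. For $j<k$ we can then realize $V^j=\tilde V^j+W^j$, where the $W^j$ are additional independent Gaussian fields whose variances tend to zero. Observing them does not change $\mathbb E[X|\mathcal G_{k-1}]$, so (1) gives $\nu_k\ge m_{k-1}d\omega$.

Conversely, approximate $\mathbb E[X(0)|\mathcal G_{k-1}]$ in $L^2$ by a Lipschitz function of finitely many values of the $\tilde V^j$. For large $r$, the same function of the $V^j$ is a competitor to $U^k(0)$. Hence $\limsup_r\nu_k(\mathbb T^d)\le\int m_{k-1}$, and the claim follows. Therefore

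$$\lim_{r\to\infty}\lim_{h\to0}\mathcal E=\int m_{K-1}.$$

**Step 4: the entropy count.** Put $H_k=H(X|\mathcal G_k)$ and $\rho_k=m_k/m_{k-2}$, with $0/0=0$. Lemma 4 and (2) give

$$H_{k-1}-H_k\ge\frac1{2K}\int\lambda\rho_k. \tag{6}$$

We claim that

$$\exp\int\log m_{K-2}\le e^{-cK}. \tag{7}$$

We may assume that $\log m_{K-2}$ is integrable, since otherwise the left side is zero. The product of the ratios telescopes:

$$\rho_1\cdots\rho_{K-2}=\frac{m_{K-2}\,m_{K-3}}{m_0^2}\ge\Big(\frac{m_{K-2}}{m_0}\Big)^2.$$

Using $\log\rho\le\rho-1$ and summing (6), we obtain

$$\int\lambda\log\frac{m_{K-2}}{m_0}\le\frac12\sum_{k=1}^{K-2}\int\lambda(\rho_k-1)\le KH(X)-(K-2)C(p).$$

The logarithm is nonpositive and $2C(p)\le\max\lambda$. Hence $\int\log(m_{K-2}/m_0)\le1-cK$. Since $\exp\int\log m_0\le\operatorname{Var}X(0)\le1/4$, this proves (7).

By Lemma 5 and $c\le1/2$, we get $H_{K-2}\le c_{\mathcal A}Ke^{-cK}$. Now use (6) with $k=K-1$:

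$$\int\frac{m_{K-1}}{m_0}\le\int\rho_{K-1}\le\frac{2K}{\min\lambda}H_{K-2}\le c_1K^2e^{-cK}.$$

Splitting $\int m_{K-1}$ between $\{m_0\le b\}$ and $\{m_0>b\}$ finishes the proof. □

**Theorem 2.** *Assume in addition that each $x_n$ takes values in $\mathcal A$, and that $\lambda'<2(C(p)-H(X))$. Let $\varepsilon>0$. If $K$ is large enough, then $r$ large enough, $h$ small enough and $n$ large enough, in this order, Algorithm II returns exactly $x_n$ with probability at least $1-\varepsilon$.*

*Proof.* Put $\varepsilon_j=\|x_n-a^j\|^2$ and fix $0<\eta<\Delta^2$. We have $\varepsilon_0\le4\|x_n-u^K\|^2$. By Theorem 1, applied with $\lambda-\lambda'$ in place of $\lambda$, we can ensure that $\varepsilon_0\le\eta$ with probability at least $1-\varepsilon/2$.

Condition on $x_n$ and $a^{j-1}$. Each pixel of $(D_j'-I)(x_n-a^{j-1})$ is a sum of independent centered terms, whose squared ranges add up to at most $2\varepsilon_{j-1}/q_j^2$. Rounding fails only if this sum has modulus at least $\Delta/2$. Hoeffding's inequality gives

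$$\mathbb E[\varepsilon_j\mid x_n,a^{j-1}]\le2\exp\Big(-\frac{\Delta^2q_j^2}{4\varepsilon_{j-1}}\Big).$$

The numbers $2^jq_j$ are bounded below. By Markov's inequality, the probability that the bound $\varepsilon_j\le\eta8^{-j}$ first fails at some $j\ge1$ is at most

$$\sum_{j\ge1}\frac{2\cdot8^j}{\eta}\exp(-c_22^j/\eta),$$

with $c_2>0$ depending only on $\Delta$ and $\lambda'$. This is below $\varepsilon/2$ for small $\eta$. If the bound never fails, the last iterate has $\varepsilon_j<\Delta^2/N$, and so equals $x_n$. □

## 5 Optimality of the Threshold

In this section, $X$ is a centered texture such that $X(i)$ is a fixed function of i.i.d. variables in a bounded neighborhood of $i$. The image $x=x_n$ is defined by the same rule on the periodic grid, so it converges to $X$.

### 5.1 Patch-Based Iterations

Attach independent uniform marks $\theta_\omega=\theta_{-\omega}\in[0,1]$ to the frequency pairs, and let $\Omega=\{0\}\cup\{\omega:\theta_\omega<p(\omega)\}$.

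A *symbol* is a bounded measurable real function $\phi(\omega,\theta)$, even in $\omega$, such that $\omega\mapsto\phi(\omega,\cdot)$ is continuous into $L^2[0,1]$. Put $\bar\phi=\int_0^1\phi\,d\theta$. The associated *multiplier* $\Phi$ equals $\phi(\omega,\theta_\omega)$ at $\omega\ne0$ and $\bar\phi(0)$ at $0$. It is *centered* if $\bar\phi=0$, and *observable* if $\phi=0$ for $\theta\ge p(\omega)$.

A *patch-based iteration* is a list of random images, of length independent of $n$, in which every image is one of the following:

1. $\Phi x$, for an observable multiplier $\Phi$;
2. a multiplier applied to an earlier image;
3. a patch filter of the earlier images.

The symbols do not depend on $n$. An image $u$ is a *patch filter* if, for each $\delta>0$, there are a radius and a constant $L$ with the following property. For all large $n$, with probability at least $1-\delta$, there is an $L$-Lipschitz function $g$ with $|g(0)|\le L$ such that $u$ is within $\delta$ in norm of

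$$i\mapsto g(\text{patches of that radius at } i\text{ of the earlier images}).$$

The function $g$ may depend on all the data, and even on $x$.

Algorithm I belongs to this class. Its batches are encoded by subdividing $[0,p(\omega))$, and its denoising step is a patch filter by the proof of Lemma 1. Unrolled convolutional networks with Lipschitz activations belong to the class too.

By Lemma 7 below, the squares of the iterates are uniformly integrable in probability. So continuous local maps of linear growth are also patch filters. This covers a fixed number of steps of BOS or PBOS with weight updating [26], when the exponential weights are restricted to a search window and the inner solver makes a fixed number of projection steps.

### 5.2 A Gaussian Limit

As in [6], we reduce general iterations to ones with Gaussian limits. The mean-zero derivative condition below comes from orthogonal message passing [19]. Related moment expansions, for coordinatewise nonlinearities, appear in [8, 11, 25].

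A *local polynomial* is an image whose value at $i$ is a fixed polynomial in finitely many values of given images at pixels $i+l$. Consider a finite list $z_t=\Phi_tF_t$, where $\Phi_t$ is centered and $F_t$ is a local polynomial in $x,z_1,\dots,z_{t-1}$. For a function $\alpha(\omega)$, we write $\alpha F$ for $F$ filtered with frequency response $\alpha$.

**Lemma 6.** *The pixel average of every local polynomial $P$ in $(x,z_1,z_2,\dots)$ converges in probability to a constant $\mathcal L(P)$.*

*Call $P$ admissible if $\mathcal L(P)=0$ and $\mathcal L(\partial P/\partial z_s(l))=0$ for all $s,l$. If every $F_t$ is admissible, then $\mathcal L$ is the expectation for $(X,Z_1,Z_2,\dots)$, where the $Z_t$ are jointly stationary, centered Gaussian and independent of $X$. For finite real filters $\alpha_s$,*

$$\mathbb E\Big(\sum_s\alpha_sZ_s\Big)^2=\int_0^1\mathbb E\Big(\sum_s\alpha_s\phi_s(\cdot,\theta)F_s\Big)^2d\theta. \tag{8}$$

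*Proof.* **Step 1: diagrams.** Expand $P$ recursively into rooted trees. Each vertex carries an ordered monomial. Each factor $z_s(l)$ of that monomial gives an edge to a child carrying a monomial of $F_s$.

Expand the expectation of the product of all $x$-factors into cumulants. A *diagram* is a tree together with a partition of its $x$-factors into blocks. Let $G$ be the connected graph obtained by identifying vertices that carry factors from the same block.

A cumulant of $x$ vanishes unless its pixels lie within a bounded distance of each other. For large $n$, the contribution of a diagram is therefore a fixed finite linear combination of terms

$$\mathbb E\ \operatorname*{avg}_{(\omega_e)}\ \prod_e\Phi_e(\omega_e)\,e^{\mathrm i\omega_e\cdot l_e}, \tag{9}$$

with fixed shifts $l_e$. The average is over all *flows*, that is, assignments of grid frequencies to the oriented edges of $G$ that are conserved at every vertex. To obtain (9), write each kernel as a Fourier sum and sum over the positions of the vertices. If $G$ has $a$ edges and $b$ vertices, the resulting factor $N^{b-a-1}$ is the reciprocal of the number of flows.

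A bridge of $G$ carries frequency zero, so it makes (9) vanish. Suppose there is no bridge. Two edges satisfy $\omega_e=\pm\omega_f$ identically exactly when they form a cut, and this divides the edges into classes. All other such coincidences, and all zero frequencies, affect a fraction $O(1/N)$ of the flows.

Away from these flows, different classes have independent marks. Thus (9) is, up to $O(1/N)$, a Riemann sum of a continuous function, and it converges. The limit is zero if some class has only one edge. We call the limit of the contribution of a diagram its *value*.

For the second moment of the pixel average, use two trees. Partitions linking them contribute $O(1/N)$, and the others factorize in the limit. This proves the first assertion.

Values have a product property. Suppose a diagram consists of two subtrees with one common vertex, the $x$-factors at that vertex are divided between them, and no block meets both parts. Then the flows decompose, and the value is the product of the two values.

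Call a set of tree vertices *closed* if no block has factors both inside and outside it. Closed sets form a Boolean algebra. Let $S_e$ be the set of vertices below the edge $e$. Call distinct edges $e,f$ *partners* if $S_e\triangle S_f$ is closed, which means that they form a cut of $G$. A diagram of nonzero value satisfies:

$$\text{no }S_e\text{ is closed, and every edge has a partner.} \tag{10}$$

**Step 2: cancellation.** Call $e$ a *bubble* if $S_e$ is not closed, but $S_e\setminus S_{e'}$ is closed for some edge $e'$ directly below $e$. This $e'$ is unique, because two such sets would have union $S_e$.

In a diagram with bubbles, take the first bubble $e$ in breadth-first order. Say that $e$ represents a value of $z_t$, and that $e'$ represents $z_s(l)$. Keep $(s,l)$ and everything outside $S_e\setminus S_{e'}$ fixed. Sum over all fillings of this closed set. A filling consists of a monomial of $F_t$, a marked factor $z_s(l)$, and a diagram for the remaining factors.

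The first bubble is still $e$ for every filling. Indeed, the sets that decide whether an earlier edge is a bubble either contain $S_e$ or avoid it. By the product property, the sum is a multiple of $\mathcal L(\partial F_t/\partial z_s(l))=0$. So only diagrams that satisfy (10) and have no bubble need to be counted.

**Step 3: the remaining diagrams.** We first show that partners have disjoint subtrees. Otherwise, choose partners $e,f$ with $S_f\subset S_e$ at minimal distance, and put $M=S_e\setminus S_f$. They are not adjacent, since there is no bubble. Take an edge $g$ strictly between them, and a partner $g'$ of $g$. By minimality, $g'$ is not on the path from $e$ to $f$, ends included. There are two cases.

- If both ends of $g'$ lie in $M$, then $S_{g'}\subset M$. So $(S_g\triangle S_{g'})\setminus M=S_f$ is closed, contradicting (10).
- Otherwise $S_{g'}$ contains $M$ or avoids it. Then $(S_g\triangle S_{g'})\cap M$ is $S_g\setminus S_f$ or its complement in $M$. So $g$ and $f$ are partners, contradicting minimality.

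Next, partners are unique. Two partners $f,g$ of $e$ would be partners of each other, and $(S_e\cup S_f)\cap(S_e\cup S_g)=S_e$ would be closed.

Finally, the partner $f$ of a root edge $e$ is a root edge. Suppose instead that $f$ lies strictly below a root edge $g$, with partner $g'$. The closed set $(S_e\cup S_f)\cap(S_g\cup S_{g'})$ equals $S_f$ or $S_f\cup S_{g'}$. The first case contradicts (10). The second gives $f$ a partner $g'\ne e$.

Thus the root edges are paired. The diagram splits at the root into one part for each pair, and one part for the $x$-factors of the root. Conversely, such parts can be chosen independently. The product property gives, for every monomial $\psi$ in $x$,

$$\mathcal L\Big(\psi\prod_az_{t_a}(l_a)\Big)=\mathbb E\psi(X)\sum_{\text{pairings}}\ \prod_{\{a,b\}}\mathcal L\big(z_{t_a}(l_a)z_{t_b}(l_b)\big).$$

This is Wick's formula for a Gaussian family independent of $X$.

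**Step 4: the covariance.** On nonzero frequencies, $\Phi_s\Phi_t=\overline{\phi_s\phi_t}+\Phi'$ with $\Phi'$ centered. The zero frequency is negligible because $\mathcal L(F_t)=0$.

Append $\Phi'F_t$ to the list. By Gaussian integration by parts, its limit is uncorrelated at all lags with the admissible field $F_s$. Now $\Phi_s$ is self-adjoint, and $\overline{\phi_s\phi_t}$ is a uniform limit of trigonometric polynomials. So the cross-spectral measure of $Z_s,Z_t$ is $\overline{\phi_s\phi_t}$ times that of $F_s,F_t$. This is (8). □

### 5.3 A Lower Bound for the Error

A *basic list* consists of images $y_t$ of two types:

- (a) $y_t=\Psi_tx$, where $\Psi_t$ is observable and $c_t=\bar\psi_t$ is a trigonometric polynomial;
- (b) $y_t=\Phi_tF_t$, where $\Phi_t$ is centered and $F_t$ is an admissible local polynomial in $y_1,\dots,y_{t-1}$. Here we set $c_t=0$.

In type (a), put $\phi_t=\psi_t-c_t$ and $F_t=x$. Then $y_t=c_tx+z_t$ in both cases, and derivatives in $y_s(l)$ are derivatives in $z_s(l)$. Lemma 6 gives the limits $Y_t=c_tX+Z_t$.

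Let $\mathcal P$ be the set of local polynomials in basic lists. Call an image *approximable* if, for each $\delta>0$, there is a finite subset of $\mathcal P$ that contains an image within $\delta$ of it, with probability at least $1-\delta$ for all large $n$.

**Lemma 7.** *Every image of a patch-based iteration is approximable.*

*Proof.* Basic lists can be concatenated, so linear combinations preserve approximability. So do continuous deterministic filters, which are norm limits of finite ones.

An observable symbol acquires a polynomial mean after adding $\beta(\omega)\mathbf 1_{\theta<p(\omega)}$, for a suitable uniformly small $\beta$. This treats operation 1.

Multipliers are bounded, so for operation 2 it suffices to consider $\Phi P$ with $P\in\mathcal P$. Write

$$P=\mathcal L(P)+\sum_{s,l}\mathcal L\Big(\frac{\partial P}{\partial y_s(l)}\Big)y_s(\cdot+l)+F.$$

Then $F$ is admissible, and $\Phi F=\bar\phi F+(\Phi-\bar\phi)F$ is approximable. Up to a vanishing zero-frequency term, $\Phi y_s$ is either an observable multiplier applied to $x$, or a multiplier applied to an admissible element of $\mathcal P$. It is therefore approximable too.

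For operation 3, the Lipschitz bound lets us replace the earlier images by elements of $\mathcal P$. The allowed functions $g$ form a totally bounded set for the norm $\sup|g(y)|/(1+|y|^2)$, and the empirical fourth moments converge. So finitely many functions $g$ suffice.

Each of them gives a continuous function, of polynomial growth, of finitely many values of a basic list. The limit law of these values has Gaussian tails. Hence it is determined by its moments, and polynomials are dense in its $L^2$ space. By Lemma 6, a polynomial approximation for the limit law is also one for the images. □

**Lemma 8.** *Let $\gamma$ be a positive even trigonometric polynomial. Let $Z^*$ be a centered Gaussian field of spectral density $1/\gamma$, independent of $X$, and let $m$ be the spectral density of $X-\mathbb E[X|X+Z^*]$. Assume that $\gamma m\ge p$ almost everywhere. Then, for every output $u$ of a patch-based iteration and every $\delta>0$,*

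$$\mathbb P\Big(\|u-x\|^2\ge\int m-\delta\Big)\to1.$$

*Proof.* Put $Y^*=X+Z^*$. We show that the limit of every basic list can be realized as

$$Y_s=c_sY^*+W_s, \tag{11}$$

where $(W_s)$ is a centered stationary Gaussian family independent of $(X,Z^*)$. By (1), each element of $\mathcal P$ then has limiting squared error at least $\int m$, and Lemma 7 concludes.

Comparing covariances, we see that (11) is possible exactly when

$$\mathbb E\Big(\sum_s\alpha_sZ_s\Big)^2\ge\int\frac{|\sum_s\alpha_sc_s|^2}{\gamma} \tag{12}$$

for all finite real filters $\alpha_s$. We argue by induction on the length $t$ of the list. Assume (11) for $s<t$.

Let $\mathcal K$ be the closed span in $L^2$ of the admissible polynomials in $Y_1,\dots,Y_{t-1}$. It is shift-invariant. By Gaussian integration by parts, it is orthogonal to $Z^*$. Let $F^*$ be the projection of $X$ on $\mathcal K$, and let $v$ be the spectral density of $X-F^*$.

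The estimator $(1-p)F^*+pY^*$ is a function of $(Y^*,W)$. Its error is $(1-p)(F^*-X)+pZ^*$. So (1) gives

$$(1-p)^2v+\frac{p^2}\gamma\ge m\ge\frac p\gamma,\qquad\text{hence}\qquad v\ge\frac p{(1-p)\gamma}. \tag{13}$$

Put $a(\omega,\theta)=\sum\alpha_s(\omega)\psi_s(\omega,\theta)$, summing over the indices $s\le t$ of type (a). Then $\bar a=\sum_s\alpha_sc_s$. For each $\theta$, the field on the right of (8) is $(a-\bar a)X$ plus a field with values in $\mathcal K$. Projection on $\mathcal K$ commutes with filtering, so

$$\mathbb E\Big(\sum_s\alpha_sZ_s\Big)^2\ge\int v\int_0^1|a-\bar a|^2\,d\theta\,d\omega.$$

Since $a$ vanishes for $\theta\ge p$, the Cauchy–Schwarz inequality gives $|\bar a|^2\le p\int|a|^2d\theta$. The inner integral is therefore at least $\frac{1-p}p|\bar a|^2$. Together with (13), this proves (12). □

### 5.4 Textures Built from Codes

Good channel codes behave like Gaussian inputs below their design signal-to-noise ratio; see [4]. We need a symmetric form of this known fact.

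**Lemma 9.** *Let $\gamma_0,\eta>0$. For every sufficiently large power of two $M$, there is a centered, finite-valued $\xi\in\mathbb R^M$ with diagonal covariance such that*

$$|\xi|^2\le M,\qquad H(\xi)\le M\big(\tfrac12\log(1+\gamma_0)+\eta\big).$$

*Moreover, its error covariance given $\sqrt{\gamma_0}\,\xi+W$, with $W$ standard Gaussian, is diagonal and has trace at least $(1-\eta)M/(1+\gamma_0)$.*

*Proof.* Take $\gamma_1$ slightly above $\gamma_0$. Shannon's theorem for the Gaussian channel [7] gives codes in the ball $|\xi|^2\le M$ whose rates tend to $\frac12\log(1+\gamma_1)$, with vanishing error probability at signal-to-noise ratio $\gamma_1$. By Fano's inequality, a uniform codeword has mutual information per coordinate tending to the same limit.

Multiply the codeword coordinatewise by a uniform element of the group formed by the rows of the Sylvester–Hadamard matrix and their negatives. This adds at most $\log2M$ to the entropy, and does not decrease the mutual information. The group contains $-1$, and for any two coordinates it has an element that flips exactly one of them. So the mean vanishes and both covariances are diagonal.

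Let $e_M(t)$ be the mean square error per coordinate at signal-to-noise ratio $t$. Linear estimation gives $e_M(t)\le1/(1+t)$. Proposition 1 gives $\int_0^{\gamma_1}e_M\to\log(1+\gamma_1)$. Since $e_M$ is nonincreasing, $e_M(\gamma_0)\to1/(1+\gamma_0)$. □

**Theorem 3.** *Let $H>C(p)$ and $\varepsilon>0$. There is a centered texture $X$, given by a local function of i.i.d. variables, with $H(X)<H$ and $m_0\le1$, such that the output $u$ of every patch-based iteration satisfies*

$$\mathbb P\Big(\|u-x_n\|^2\ge\int(1-p)-\varepsilon\Big)\to1.$$

For comparison, setting the missing coefficients to zero gives the limiting error $\int(1-p)m_0\le\int(1-p)$.

*Proof.* Choose an even trigonometric polynomial $\gamma>p/(1-p)$ such that

$$\frac12\int\log(1+\gamma)<H,\qquad\int\frac1{1+\gamma}>\int(1-p)-\varepsilon.$$

Let $R$ bound its degree in each variable, and let $\eta>0$ be small. On a cube $\Lambda$ of side $\ell$, let $T(\gamma)$ have eigenvalues $\gamma_j$ and real orthonormal eigenvectors $e_j$. Put

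$$\pi_j(\omega)=|\Lambda|^{-1}\Big|\sum_ie_j(i)e^{-\mathrm i\omega\cdot i}\Big|^2.$$

Then $\sum_j\pi_j=1$, and $\sum_j\gamma_j\pi_j$ is a Fejér mean of $\gamma$, which converges uniformly to $\gamma$ as $\ell\to\infty$. Szegő's limit theorem gives $|\Lambda|^{-1}\sum_j\log(1+\gamma_j)\to\int\log(1+\gamma)$.

*Construction.* Take $\ell$ large and then $M$ large. Let $\xi_j\in\mathbb R^M$ be independent vectors given by Lemma 9 for $(\gamma_j,\eta)$. A *tile* is a row of $M$ cubes of side $\ell+R$, each with a copy of $\Lambda$ in the same corner. Fill the $t$-th copy with $\sum_j\xi_j(t)e_j$.

We place disjoint tiles by a stationary local rule. Rokhlin's lemma [16] says that, in a free measure-preserving $\mathbb Z^d$ action, some event has disjoint translates over a given box, with union of probability as close to one as desired. Apply it to an i.i.d. field, with the tile as the box. Approximate the event by a local one, and delete all tiles that then overlap another. For large $\ell$, the copies of $\Lambda$ can in this way be made to cover a fraction $\rho\ge1-\eta$ of the pixels.

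Fill the tiles independently, and set $X=0$ outside the copies of $\Lambda$. This field is centered, finite-valued, and a local function of i.i.d. variables. Its spectral density is

$$m_0=\rho\sum_jM^{-1}\mathbb E|\xi_j|^2\,\pi_j\le1.$$

The tile corners have intensity at most $1/(M|\Lambda|)$, so their entropy rate is below $\eta$ for large $M$. Hence $H(X)\le\frac12\int\log(1+\gamma)+3\eta<H$.

*The error spectrum.* Let $Z^*$ and $m$ be as in Lemma 8. Reveal the positions of the tiles, which can only decrease the error spectrum. Outside the copies of $\Lambda$, the observation equals $Z^*$. On each copy define

$$\tilde Z=T(\gamma)^{-1}(\gamma Z^*)|_\Lambda.$$

Distinct copies are at distance more than $R$. So $\tilde Z-Z^*|_\Lambda$ is a linear function of the values of $Z^*$ outside the copies.

The field $\gamma Z^*$ has spectral density $\gamma$, and $\operatorname{Cov}((\gamma Z^*)(i),Z^*(i'))=\delta_{ii'}$. Therefore the vectors $\tilde Z$ have covariance $T(\gamma)^{-1}$, and are independent of each other and of $Z^*$ outside the copies.

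Thus the observation amounts to seeing each $\xi_j$ of each tile through an independent Gaussian channel of signal-to-noise ratio $\gamma_j$. The errors in all coordinates of these vectors are uncorrelated. Lemma 9 and Jensen's inequality give, for large $\ell$,

$$m\ge\rho(1-\eta)\sum_j\frac{\pi_j}{1+\gamma_j}\ge\frac{(1-\eta)^2}{1+\sum_j\gamma_j\pi_j}\ge\frac{(1-\eta)^3}{1+\gamma}.$$

We have $\gamma/(1+\gamma)>p$ on the compact torus. For small $\eta$, it follows that $\gamma m\ge p$ and $\int m>\int(1-p)-\varepsilon$. Lemma 8 concludes. □

## 6 Discussion

Theorems 1 and 3 identify $C(p)$ as the entropy up to which patch-based iterations can recover every texture. Nonlocal TV with accumulated weights attains this limit. In the worst case over textures, the threshold is not improved by knowing the law or by reusing samples. By convexity, uniform sampling has the smallest $C(p)$ among densities with a given mean.

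The results have three limitations. First, they are asymptotic and noiseless. The required patch radius, filtering parameter and image size depend on the texture, the last also on the sequence of images, and we give no bounds for them. Second, the recovery theorems concern iteration (3). We have not shown that the original BOS updating rule attains the threshold. Third, Theorem 3 is a worst-case statement about a class of algorithms, with a set of gray levels that depends on $p$, $H$ and $\varepsilon$. Particular textures, or algorithms outside the class, may need fewer samples.
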